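# A Short Proof of Convergence for Decentralized Proportional Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anselmi and Walton proposed a decentralized rule for moving packets between the routes of a proportionally fair network. Their main theorem states that, in a fluid model, the resulting throughputs converge to the multipath proportionally fair optimum. We give a short, self-contained proof. It rests on one inequality, obtained by adding two first-order optimality conditions, and uses neither duality nor derivatives of an optimal value. It applies whenever every route initially carries packets and, more generally, whenever some optimal allocation avoids the routes that stay empty forever. The latter condition is necessary, and is missing from the original statement. Under the same condition, we show that the load and throughput of each route converge, and we prove the companion theorem for Anselmi and Walton's class of strictly concave utilities.

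**Key words.** Multipath routing, load balancing, proportional fairness, relative entropy.

**AMS subject classifications.** 68M10, 90B18, 34D05

## 1. Introduction

Consider a network in which each route $r\in\mathcal R$ holds $n_r$ packets and each link $j\in\mathcal J$ has capacity $C_j$. Under proportional fairness, the route throughputs solve

$$
\max_{\Lambda\ge0}\ \sum_{r\in\mathcal R} n_r\log\Lambda_r
\quad\text{subject to}\quad \sum_{r:j\in r}\Lambda_r\le C_j,\quad j\in\mathcal J. \tag{1.1}
$$

When a source-destination pair $s\in\mathcal S$ has several routes, what matters to it is their total throughput $\Gamma_s$. The natural target is then

$$
\max_{\Lambda\ge0}\ \sum_{s\in\mathcal S}U_s(\Gamma_s)
\quad\text{subject to}\quad \Gamma_s=\sum_{r\in s}\Lambda_r,\quad s\in\mathcal S,\qquad \sum_{r:j\in r}\Lambda_r\le C_j,\quad j\in\mathcal J, \tag{1.2}
$$

where the utilities $U_s$ are increasing and strictly concave.

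Anselmi and Walton [1] introduced a rule by which each pair redistributes its own packets. Their main result [1, Theorem 4.2] is that, in a fluid model, this rule steers the solution of (1.1) to a solution of (1.2) with weighted logarithmic utilities. A variant of the rule handles other utilities [1, Theorem 4.4]. This paper gives one elementary argument for both results, under a necessary condition on empty routes.

### 1.1. Related work

The only earlier proof that we know of is the one in [1]. Its Lyapunov function is built from the optimal value of (1.1). That function is differentiated using a lemma of [9], bounded through Lagrangian duality, and shown to be convex and, using [7], continuous. Its minimizers are then characterized. General utilities require a second Lyapunov function and a Legendre–Fenchel transform.

We use instead the relative entropy from a fixed equilibrium to the current state. This is a classical tool for replicator equations, as is averaging logarithmic derivatives over time [5]. Closest in method is the work of Mertikopoulos and Moustakas [8]. They use a family of weighted relative entropies, one for each equilibrium, to prove convergence of replicator routing with smooth link latencies. In our setting the delays are instead defined implicitly by (1.1), and routes grow according to their reciprocals.

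When every route is a single link, the fluid model is a continuous-time relative of proportional response in markets. Relative entropy from an equilibrium is used there by Zhang [10], by Brânzei, Devanur and Rabani [2], and by Cheung, Cole and Tao [3]. We also borrow the device of centering the entropy at a limit point to obtain convergence of the whole trajectory; see [4, 2]. The optimality condition (2.2) below, and the relation $w=\Gamma U'(\Gamma)$ between weights and utilities, are those of Kelly [6].

### 1.2. Our Contribution

Let $p_r=n_r/\Lambda_r$ be the delay on route $r$, and let $a_r$ be the marginal utility of its pair at the optimum of (1.2). For each optimal allocation $y$ we give an explicit entropy $V_y$ which, while all routes carry packets, satisfies

$$
\frac{dV_y}{dt}\le-\sum_{r\in\mathcal R}y_r\frac{(p_r-a_r)^2}{p_r}.
$$

This follows from a single inequality, Lemma 5.1, whose proof is the expansion of a square. Averaging over time then produces one optimal limit point, and the entropy centered at that point forces convergence to it. The same $V_y$ serves for both theorems, and no result from the literature is needed.

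The theorems of [1] need one correction. They allow routes to start empty, and in that generality they are false. We prove them for exactly those fluid solutions for which their conclusion holds, which include all solutions with $n(0)>0$. For these solutions we also obtain convergence on each route. The regularity hypotheses of [1] are not needed.

Section 2 sets out the two optimality conditions. Section 3 describes the load balancer and deals with empty routes. Section 4 states the results and Section 5 proves them.

## 2. Multipath Utility Optimization

The sets $\mathcal J$ and $\mathcal R$ are finite, each route is a nonempty set of links, and $\mathcal S$ is a partition of $\mathcal R$. The capacities are positive, with extremes $C_{\min}$ and $C_{\max}$. The feasible allocations form the compact convex set

$$
K=\Big\{x\in\mathbb R_+^{\mathcal R}:\ \sum_{r:j\in r}x_r\le C_j,\ j\in\mathcal J\Big\}.
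$$

We write $x>0$ when every coordinate of $x$ is positive.

Each $U_s$ is strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$. At $0$, both $U_s$ and $U_s'$ take their limiting values, which may be infinite. By strict concavity, all solutions of (1.2) have the same totals $\Gamma^*=(\Gamma_s^*)$. Define

$$
K^*=\Big\{y\in K:\ \sum_{r\in s}y_r=\Gamma_s^*,\ s\in\mathcal S\Big\},\qquad a_s=U_s'(\Gamma_s^*),\qquad w_s^*=a_s\Gamma_s^*.
$$

Each $a_s$ is positive. It is also finite, since otherwise a small step from an optimum towards a positive point of $K$ would increase the objective. We put $a_r=a_s$ for $r\in s$, and write $ay$ for the vector $(a_ry_r)$.

Differentiating the objective of (1.2) at $y$ in the direction $x-y$ gives

$$
\sum_r a_rx_r\le\sum_r a_ry_r,\qquad x\in K,\ y\in K^*. \tag{2.1}
$$

### 2.1. Proportional Fairness

Let $\Lambda(n)$ be the solution of (1.1), with $\Lambda_r(n)=0$ when $n_r=0$, as in [1]. Set

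$$
\Gamma_s(n)=\sum_{r\in s}\Lambda_r(n),\qquad w_s=\sum_{r\in s}n_r.
$$

For $n>0$ the solution is unique and positive. It is also continuous there, because a limit of maximizers is a maximizer. We use this continuity only to make sense of time integrals.

For $n>0$, let $p_r=n_r/\Lambda_r(n)$. Differentiating the objective of (1.1) at $\Lambda(n)$ in the direction $x-\Lambda(n)$ gives

$$
\sum_r p_rx_r\le\sum_r n_r,\qquad x\in K. \tag{2.2}
$$

Using $\Lambda_r\le C_{\max}$, and taking $x$ to be $C_{\min}$ times a unit vector in (2.2), we get

$$
\frac{n_r}{C_{\max}}\le p_r\le\frac{1}{C_{\min}}\sum_{r'}n_{r'}. \tag{2.3}
$$

## 3. Processor Sharing Load Balancing

The rule of [1] reacts to each completed packet. *The pair that owns the packet adds one packet to the route concerned. It then withdraws one packet, chosen uniformly among all its packets.*

### 3.1. Differential Equation Model

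The fluid model of this rule is

$$
\frac{dn_r}{dt}=\Lambda_r(n)-\Gamma_s(n)\frac{n_r}{w_s},\qquad r\in s,\ s\in\mathcal S. \tag{3.1}
$$

Summing over $r\in s$ shows that $w_s$ is constant. Both (3.1) and its variant (4.3) below have the form

$$
\frac{dn_r}{dt}=\Lambda_r(n)-h_s(t)\,n_r,\qquad r\in s, \tag{3.2}
$$

with $h_s$ locally bounded.

A *fluid solution* of either model is a locally absolutely continuous path $n:[0,\infty)\to\mathbb R_+^{\mathcal R}$ that has $w_s(t)>0$ for all $s$ and $t$ and satisfies the equation almost everywhere. It is *positive* if $n(t)>0$ for all $t$.

### 3.2. Idle Routes

Call a route *idle* if $n_r(t)=0$ for all $t$. Call a fluid solution *admissible* if some $y\in K^*$ vanishes on every idle route. In particular, every solution with $n(0)>0$ is admissible.

Admissibility is necessary for $\Gamma(n(t))\to\Gamma^*$. Indeed, if this convergence holds, then any limit point of $\Lambda(n(t))$ lies in $K^*$ and vanishes on the idle routes.

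Admissibility can fail. Take one pair with two routes, each consisting of its own link of capacity $1$. Then $n(t)\equiv(1,0)$ solves (3.1) with $\Gamma=1$, whereas $\Gamma^*=2$. This contradicts the literal statement of [1, Theorem 4.2]. The state $(1,0)$ satisfies the criterion for minimality in [1, Lemma 5.4] without being a minimizer.

**Reduction to positive solutions.** For an admissible solution, deleting the idle routes changes neither $\Gamma^*$ nor the dynamics of the other routes. By (3.2) we have $dn_r/dt\ge-h_sn_r$, so a coordinate that is positive at some time stays positive. After deleting the idle routes and shifting time, we may therefore assume that the solution is positive.

## 4. Main Convergence Results

For $u\ge0$ and $v>0$, let

$$
d(u,v)=u\log(u/v)-u+v,\qquad d(0,v)=v.
$$

For fixed $u$, this function is nonnegative and tends to $0$ if and only if $v\to u$. It tends to infinity as $v\to\infty$ and, if $u>0$, as $v\to0$. For $y\in K^*$ and $n>0$, define

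$$
V_y(n)=\sum_r a_r\,d(a_ry_r,n_r),\qquad Q_y(n)=\sum_r y_r\frac{(p_r-a_r)^2}{p_r}. \tag{4.1}
$$

Theorems 4.2 and 4.4 below correspond to the theorems with the same numbers in [1]. Theorems 4.1 and 4.3 replace the derivative formulas used there.

### 4.1. Multipath Proportional Fair Optimization

Here $U_s(\Gamma_s)=w_s\log\Gamma_s$, where $w_s$ is the total conserved by (3.1). Thus $\Gamma_s^*>0$, $a_s=w_s/\Gamma_s^*$ and $w_s^*=w_s$.

**Theorem 4.1.** *For every positive fluid solution of (3.1) and every $y\in K^*$, at almost every time,*

$$
\frac{d}{dt}V_y(n(t))\le-Q_y(n(t)). \tag{4.2}
$$

**Theorem 4.2.** *For every admissible fluid solution of (3.1), and in particular whenever $n(0)>0$,*

$$
\Gamma(n(t))\xrightarrow[t\to\infty]{}\Gamma^*.
$$

*Moreover, there is $z\in K^*$ such that $\Lambda(n(t))\to z$ and $n(t)\to az$.*

The proofs are in Section 5.1.

### 4.2. Multipath Utility Optimization

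Now let the $U_s$ be as in Section 2. Assume in addition, as in [1], that $\Gamma\mapsto\Gamma U_s'(\Gamma)$ is an increasing bijection of $(0,\infty)$. Let $g_s$ be its inverse, extended continuously by $g_s(0)=0$, so that $g_s(w_s^*)=\Gamma_s^*$. The dynamics are

$$
\frac{dn_r}{dt}=\Lambda_r(n)-g_s(w_s)\frac{n_r}{w_s},\qquad r\in s,\ s\in\mathcal S, \tag{4.3}
$$

and $w_s$ now varies with time. The objective is $\sum_sU_s(\Gamma_s)$, as in [1, Lemma 5.6]. Strict concavity is the standing assumption of [1, Section 1].

**Theorem 4.3.** *For $v>0$, let $\phi_s(v)=(v-w_s^*)\big(a_sg_s(v)/v-1\big)$. Then $\phi_s$ is nonnegative, and is bounded away from zero outside each neighborhood of $w_s^*$. For every positive fluid solution of (4.3) and every $y\in K^*$, at almost every time,*

$$
\frac{d}{dt}V_y(n(t))\le-Q_y(n(t))-\sum_s\phi_s(w_s(t)). \tag{4.4}
$$

**Theorem 4.4.** *Under the assumptions of this subsection, the conclusions of Theorem 4.2 hold for every admissible fluid solution of (4.3), and in particular whenever $n(0)>0$.*

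Unlike [1], we assume neither that an optimal value is absolutely continuous along the solution nor that $w(t)$ is bounded away from zero. The proofs are in Section 5.2.

## 5. Proofs of Main Results

By Section 3.2, it suffices to consider positive solutions. We omit the arguments $n$ and $t$ where convenient, and write $\langle f\rangle_T=\frac1T\int_0^Tf(t)\,dt$.

### 5.1. Proof of Theorem 4.1 and Theorem 4.2

The two lemmas of this subsection hold for all the utilities of Section 2.

**Lemma 5.1.** *For $n>0$ and $y\in K^*$,*

$$
Q_y+\sum_r\frac{a_r(n_r-a_ry_r)}{p_r}\le\sum_r(n_r-a_ry_r).
$$

*Proof.* Expand the square in $Q_y$ and use $n_r/p_r=\Lambda_r$. The terms $a_r^2y_r/p_r$ cancel, and the left side equals

$$
\sum_rp_ry_r+\sum_ra_r\Lambda_r-2\sum_ra_ry_r.
$$

The first sum is at most $\sum_rn_r$ by (2.2). The second is at most $\sum_ra_ry_r$ by (2.1). ∎

*Proof of Theorem 4.1.* Equation (3.2) reads

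$$
\frac{d}{dt}\log n_r=\frac1{p_r}-h_s. \tag{5.1}
$$

Lemma 5.1 and the identity $\sum_{r\in s}a_ry_r=w_s^*$ therefore give

$$
\frac{dV_y}{dt}=\sum_s\sum_{r\in s}a_r(n_r-a_ry_r)\Big(\frac1{p_r}-h_s\Big)\le-Q_y-\sum_s(w_s-w_s^*)(a_sh_s-1). \tag{5.2}
$$

For (3.1) we have $w_s=w_s^*$, so the last sum vanishes. ∎

Since $V_y\ge0$, inequality (4.2) implies that

$$
V_y(n(t))\ \text{is nonincreasing}\qquad\text{and}\qquad\int_0^\infty Q_y\,dt<\infty. \tag{5.3}
$$

The next lemma turns convergence on average into convergence.

**Lemma 5.2.** *Suppose that a positive fluid solution satisfies (5.3) for every $y\in K^*$, that $w(t)\to w^*$, and that $\langle\Gamma\rangle_T\to\Gamma^*$. Then $n(t)\to az$ and $\Lambda(n(t))\to z$ for some $z\in K^*$.*

*Proof.* Since $w$ converges, $n$ is bounded, and so is $p$ by (2.3). For $y\in K^*$, put

$$
E_y=Q_y+\sum_{r:y_r=0}a_r\Lambda_r\ \ge0.
$$

Along any sequence of times,

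$$
E_y\to0\quad\text{implies}\quad n-a\Lambda\to0. \tag{5.4}
$$

Indeed, $n_r-a_r\Lambda_r=(p_r-a_r)\Lambda_r$ is a product of bounded factors. The first tends to zero if $y_r>0$, and the second does if $y_r=0$.

*An optimal limit point.* Choose $T_k\to\infty$ such that $\langle\Lambda\rangle_{T_k}$ converges, say to $y\in K$. Since $\langle\Gamma\rangle_T\to\Gamma^*$, we have $y\in K^*$. By (5.3) and the choice of $y$, we have $\langle E_y\rangle_{T_k}\to0$. Hence there are times $t_k\to\infty$ along which $E_y\to0$ and, by compactness, $\Lambda$ tends to some $z\in K$. By (5.4), $n(t_k)\to az$. Summing over $r\in s$ gives $a_s\sum_{r\in s}z_r=w_s^*=a_s\Gamma_s^*$, so $z\in K^*$.

*Convergence to it.* The function $V_z(n(t))$ is nonincreasing and tends to zero along $t_k$. It therefore tends to zero, and $n(t)\to az$. Lemma 5.1, applied to $z$, can be written as

$$
E_z\le\sum_r(n_r-a_rz_r)-\sum_{r:z_r>0}\frac{a_r(n_r-a_rz_r)}{p_r}.
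$$

The right side tends to zero, because (2.3) keeps $p_r$ away from zero when $z_r>0$. By (5.4), $\Lambda(n(t))\to z$. ∎

*Proof of Theorem 4.2.* We have $w\equiv w^*$, and (5.3) holds by Theorem 4.1. By Lemma 5.2, it remains only to show that $\langle\Gamma_s\rangle_T\to\Gamma_s^*$ for each $s$.

Take $y\in K^*$ and a route $r\in s$ with $y_r>0$. Since $V_y$ is bounded, so is $\log n_r$. Hence $p_r\ge\delta$ for some $\delta>0$, by (2.3), and

$$
\Big(\frac1{p_r}-\frac1{a_s}\Big)^2\le\frac{Q_y}{\delta\,a_s^2\,y_r}.
$$

The right side is integrable, so $\langle1/p_r\rangle_T\to1/a_s$ by the Cauchy–Schwarz inequality. Averaging (5.1), with $h_s=\Gamma_s/w_s$, gives

$$
\frac{\langle\Gamma_s\rangle_T}{w_s}=\Big\langle\frac1{p_r}\Big\rangle_T-\frac1T\log\frac{n_r(T)}{n_r(0)}\ \longrightarrow\ \frac1{a_s}=\frac{\Gamma_s^*}{w_s}.
$$

This completes the proof. ∎

### 5.2. Proof of Theorem 4.3 and Theorem 4.4

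*Proof of Theorem 4.3.* Inequality (4.4) is (5.2) with $h_s=g_s(w_s)/w_s$. By the definition of $g_s$,

$$
\frac{a_sg_s(v)}{v}=\frac{U_s'(\Gamma_s^*)}{U_s'(g_s(v))}.
$$

This is strictly increasing in $v$, by strict concavity, and tends to $1$ as $v\to w_s^*$. So the two factors of $\phi_s(v)$ have the same sign, and both are bounded away from zero outside each neighborhood of $w_s^*$. ∎

*Proof of Theorem 4.4.* We check the hypotheses of Lemma 5.2. Theorem 4.3 gives (5.3), and also $\int_0^\infty\phi_s(w_s)\,dt<\infty$. Hence, for each $\varepsilon>0$, the set of times at which $|w_s-w_s^*|\ge\varepsilon$ has finite measure.

Since $V_y$ is bounded, so is $n$. Thus

$$
\frac{dw_s}{dt}=\Gamma_s-g_s(w_s)
$$

is bounded, and $w_s$ is Lipschitz. If $|w_s-w_s^*|\ge2\varepsilon$ at arbitrarily large times, then $|w_s-w_s^*|\ge\varepsilon$ on infinitely many disjoint intervals of a fixed length, which is impossible. Therefore $w_s(t)\to w_s^*$.

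Finally, averaging the last display gives

$$
\langle\Gamma_s\rangle_T=\langle g_s(w_s)\rangle_T+\frac{w_s(T)-w_s(0)}{T}\ \longrightarrow\ g_s(w_s^*)=\Gamma_s^*.
$$

Lemma 5.2 now applies. ∎
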